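# Pooled Actor-Critic across Adversarial Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In online reinforcement learning with adversarial transitions, the learner meets a different Markov decision process in every episode and competes with the best fixed policy in hindsight. The best known polynomial-time guarantee is $\tilde O(\sqrt T+C^P)$, where $C^P$ is the total deviation of the transitions from one kernel. A perturbation of size $\varepsilon$ in every episode therefore costs $\varepsilon T$. We show that this first-order cost is avoidable. The best policy in hindsight is the optimal policy of a mixture environment, and we follow federated actor-critic learning in training one critic on data pooled across environments. Suppose that transitions and mean rewards stay within $\varepsilon$ and $\zeta$ of an unknown reference. Then our algorithm has regret $\tilde O(\sqrt T+\varepsilon(\varepsilon+\zeta)T)$, up to factors polynomial in the size of the problem. It uses bandit feedback, runs in polynomial time, needs no knowledge of $\varepsilon$ or $\zeta$, and retains the $\tilde O(\sqrt T+C^P)$ guarantee on every sequence. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner improves the resulting exponent of $T$.

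## 1 Introduction

When an adversary chooses the rewards of an episodic Markov decision process (MDP) but the transitions are fixed, regret $\tilde O(\sqrt T)$ over $T$ episodes is attainable efficiently (C. Jin et al. 2020). When it also chooses the transitions, the problem is computationally hard (Abbasi-Yadkori et al. 2013). Under bandit feedback it is statistically hard as well (Tian et al. 2021).

Between these extremes, T. Jin et al. (2023) obtain regret $\tilde O(\sqrt T+C^P)$. The hardness results explain this bound when a few episodes are changed completely. They do not explain it when every episode is changed slightly, as happens when a system serves a stream of similar users. For example, with fixed rewards and perturbations of size $T^{-1/4}$, the bound is $T^{3/4}$. This leaves open the regret that an efficient learner must pay for small, persistent changes.

We answer this question with an idea from federated reinforcement learning. Zhu and Gong (2024) optimize a policy for a *mixture environment*, drawn once from a heterogeneous collection. They observe that the average of the temporal difference (TD) updates of all environments is the TD update of a single visitation-weighted environment. One critic can thus serve all environments, and a heterogeneity term in its analysis cancels. In our problem, the benchmark is exactly the optimum of the mixture of the $T$ episodes. Under a pooled critic, the first-order effect of each perturbation appears in the TD errors. The actor learns from these errors, so only a second-order term is lost.

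| Reference | Feedback | Polynomial time and size dependence | Regret |
|---|---|---|---|
| Abbasi-Yadkori et al. (2013) | Full | No | $\sqrt T$ |
| Wang et al. (2026) | Bandit | No | $\sqrt T$ |
| Wei, Dann, and Zimmert (2022) | Bandit | Yes | $\sqrt T+(\varepsilon+\zeta)T$ |
| T. Jin et al. (2023) | Bandit | Yes | $\sqrt T+\varepsilon T$ |
| This paper | Bandit | Yes | $\sqrt T+\varepsilon(\varepsilon+\zeta)T$ |

*Table 1: Guarantees when transitions vary by $\varepsilon$ and mean rewards by $\zeta$. Logarithms and size factors are omitted.*

Three difficulties arise that have no federated counterpart. First, the environments arrive in adversarial order, so their perturbations do not average out. Second, a perturbation can send the learner to a rarely visited state, where one poor action already has a first-order cost. Third, the true visitation probabilities are unknown, so importance weights can be badly biased.

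Our contributions are the following.

- **PoAC algorithm.** We propose *Pooled Actor-Critic* (PoAC), in which a pooled critic supplies both the feedback and the action set of the actor.
- **PoAC analysis.** We prove regret $\tilde O(\sqrt T+\Gamma)$, where $\Gamma$ is at most both $C^P$ and $\varepsilon(\varepsilon+\zeta)T$. In the example above, the regret falls from $T^{3/4}$ to $\sqrt T$.
- **Matching hardness.** Assuming $\mathrm{NP}\ne\mathrm{RP}$, we determine the optimal polynomial-time regret exponent when $\varepsilon$ and $\zeta$ are powers of $T$.

## 2 Related Works

**Corrupted and adversarial transitions.** Yu and Mannor (2009) obtain average regret proportional to the range of the transition changes. Corruption-robust learning was developed by Lykouris et al. (2021), Wu et al. (2021), and Wei, Dann, and Zimmert (2022). The linear lower bound of Wu et al. measures regret in the uncorrupted MDP, whereas we measure it in the MDPs actually played. The closest work is T. Jin et al. (2023), which uses our benchmark. From it we borrow log-barrier updates under corrupted transitions and the subsampling method for an unknown budget.

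**Other restrictions and benchmarks.** Schlisselberg, Lancewicki, and Mansour (2026) restrict the number of adversarial steps per episode. Wang et al. (2026) allow arbitrary transitions, with regret exponential in the horizon. Liu et al. (2026) obtain $\sqrt T$ regret against the empirical Nash value. That benchmark uses the worst environment at each state and can be lower than ours by order $\varepsilon T$.

**Heterogeneous environments and second-order errors.** The federated guarantees of H. Jin et al. (2022), Zhu and Gong (2024), and Labbi et al. (2026) concern a fixed collection of environments that can be sampled repeatedly. Replacing rewards by TD errors is potential-based shaping (Ng, Harada, and Russell 1999). Errors of product form are familiar from doubly robust evaluation (Kallus and Uehara 2020) and from Markovian experiments (Farias et al. 2022). We know of no earlier regret bound of this form for adversarial transitions.

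## 3 Preliminaries

### 3.1 MDPs in Adversarial Environments

The states form layers $S_1=\{s_1\},S_2,\dots,S_H$, followed by a terminal layer $S_{H+1}=\{\bot\}$. Let $X$ be the set of nonterminal state-action pairs and let $N=|X|$, so that $H\le N$. An environment $M=(P,r)$ has a kernel $P$ between consecutive layers and mean rewards $r:X\to[0,1]$. We write $d_P^\pi(x)$ for the probability that the Markov policy $\pi$ visits $x$. Its value is $J_M(\pi)=\langle d_P^\pi,r\rangle$.

An adversary fixes unknown environments $M_t=(P_t,r_t)$ for $t=1,\dots,T$, where $T\ge2$. In episode $t$ the learner plays a policy $\pi_t$. It sees only its own trajectory, with rewards in $[0,1]$ whose conditional means are given by $r_t$. We write $J_t=J_{M_t}$ and $\iota=\ln(4NT)$. The symbol $\lesssim$ hides universal constants.

### 3.2 Best Policy for the Mixture Environment

The regret is
$$\mathrm{Reg}_T=\max_\pi\ \mathbb E\sum_{t=1}^T\big(J_t(\pi)-J_t(\pi_t)\big).$$
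The maximizer is the optimal Markov policy for the uniform mixture of $M_1,\dots,M_T$. It can be taken deterministic, since $\sum_tJ_t$ is affine in each $\pi(\cdot|s)$.

For a reference environment $(P,r)$ and levels $\varepsilon\in[0,2]$, $\zeta\in[0,1]$, define
$$\varepsilon_t=\max_x\|P_t(x)-P(x)\|_1,\qquad \zeta_t=\max_x|r_t(x)-r(x)|,\qquad o_t=(\varepsilon_t-\varepsilon)_++(\zeta_t-\zeta)_+ .$$
We call the sequence *$(\varepsilon,\zeta)$-close* if some reference makes every $o_t$ zero. For an arbitrary sequence, we measure heterogeneity by
$$\Gamma=\min_{P,r,\varepsilon,\zeta}\Big\{\varepsilon(\varepsilon+\zeta)T+\sum_{t=1}^T o_t\Big\}.\tag{1}$$
Taking $\varepsilon=0$ and $\zeta=1$ gives $\Gamma\le\min_P\sum_t\varepsilon_t$. Hence $\Gamma\le C^P$ and $\Gamma\le2T$.

### 3.3 Actor-Critic with Occupancy Measures

**Critic identity.** Let $W$ be a function on states with $W(\bot)=0$, and write $W(x)=W(s)$ for $x=(s,a)$. For any real rewards $r$, telescoping along a trajectory gives
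$$\langle d_P^\pi,r\rangle=W(s_1)+\langle d_P^\pi,\ r+PW-W\rangle.\tag{2}$$
Take $r$ to be the indicator of $x$, and $W$ its value function under $\pi$ and another kernel $P'$. Then
$$|d_P^\pi(x)-d_{P'}^\pi(x)|\le\sum_{x'}d_P^\pi(x')\,\|P(x')-P'(x')\|_1.\tag{3}$$

**Actor update.** Let $\Omega\subset[\nu,1]^n$ be a polytope with $\nu>0$. Let $\psi(q)=-\sum_i\ln q_i$, with Bregman divergence $D$. The procedure $\mathrm{LB}(\Omega,\eta)$ starts from $q_1=\arg\min_\Omega\psi$ and $\rho_0=0$. On receiving $y_t\in\mathbb R^n$, it sets, with coordinatewise maxima and divisions,
$$\rho_t=\max\{\rho_{t-1},1/q_t\},\qquad z_t=\eta\,\frac{y_t}{q_t}+\frac{\rho_t-\rho_{t-1}}4,\qquad q_{t+1}=\arg\max_{q\in\Omega}\big\{\langle q,z_t\rangle-D(q,q_t)\big\}.$$
The bonus in $z_t$ produces a negative regret term, a device due to Agarwal et al. (2017) and, in bonus form, Foster et al. (2020). Mirror descent over occupancy measures is due to Zimin and Neu (2013).

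## 4 Pooled Actor-Critic

The base algorithm takes a guess $\kappa$ of $\varepsilon+\zeta$ and a budget $\Lambda$. An outer procedure removes the need to know either.

**Inner level: the pooled critic.** A new epoch starts at the first episode, and after each episode in which some visit count reaches a power of two. At the start of an epoch, let $n(x)$ and $n(x,s')$ be the counts from all earlier episodes. Let $\hat r(x)$ be the average observed reward, or $0$ if $n(x)=0$. For $x$ in layer $h$, set
$$\hat P(s'|x)=\frac{n(x,s')+1}{n(x)+|S_{h+1}|},\qquad \beta(x)=\min\Big\{2,\frac{5N\iota\Lambda}{n(x)}\Big\}.$$
The critic $V$ is the optimal value function of $(\hat P,\hat r+H\beta)$. It takes values in $[0,G]$, where $G=3H^2$. Its gaps and the *admissible pairs* are
$$\Delta=V-(\hat r+H\beta+\hat PV)\ge0,\qquad X^\circ=\{x:\Delta(x)\le 2H^2k\},\qquad k=2G\kappa.$$
Every state has an admissible action, namely a greedy one.

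**Inner level: the actor.** Let $\mathcal Q\subset\mathbb R^{X^\circ}$ be the polytope of occupancy measures, under $\hat P$, of policies that use only admissible pairs. Let $q^\circ\in\mathcal Q$ correspond to the uniform admissible policy. The actor works on
$$\Omega=(1-1/T)\,\mathcal Q+q^\circ/T\subset\mathcal Q.$$
All coordinates on $\Omega$ are at least $\nu=1/(NT(T+N))$, so $\ln(e/\nu)\le2\iota$.

> **Algorithm 1: Base$(\kappa,\Lambda)$**
>
> Set $B=180H^3N^2\iota^2\Lambda$ and $\eta=1/(4B)$. In each episode:
> 1. If an epoch starts, recompute $\hat P,\beta,V,\Omega$ and restart $\mathrm{LB}(\Omega,\eta)$. Keep all counts.
> 2. Let $q_t$ be the current iterate. Play $\pi_t(a|s)\propto q_t(s,a)$, so that $q_t=d^{\pi_t}_{\hat P}$.
> 3. For each observed step $(s,a,\text{reward},s')$, set $y_t(s,a)=\text{reward}+V(s')-V(s)$. Set the other coordinates to zero.
> 4. Pass $y_t$ to LB and update the counts.

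**Outer level: parameter selection.** Consider all guesses $i=(\kappa,R)$ in which $\kappa\in[1/T,4]$ and $R\in[1,16T]$ are powers of two. Their number is $m\lesssim\iota^2$. For each $i$ and each $j=0,\dots,\lceil\log_2(mT)\rceil$, keep a separate copy $(i,j)$ of Base$(\kappa,\ 2^{-j}R+8\sqrt{T\iota})$. The quantity $K$ below is defined in Proposition 1.

> **Algorithm 2: PoAC**
>
> Run LB on the probability vectors with all $m$ coordinates at least $1/(mT)$, with step size $\eta_0=1/(256K\sqrt{T\iota})$. In each episode:
> 1. Let $p_t$ be the current iterate, and put $j_t(i)=\lceil\log_2(1/p_t(i))\rceil$.
> 2. Draw $i_t\sim p_t$. Toss a coin with heads probability $2^{-j_t(i_t)}/p_t(i_t)$.
> 3. Play the current policy of copy $(i_t,j_t(i_t))$. Update that copy only on heads.
> 4. Pass to LB the vector with the episode's return in coordinate $i_t$ and zeros elsewhere.

**Algorithm summary.** Each episode requires dynamic programming and convex programs with $O(N+m)$ variables and constraints, so PoAC runs in polynomial time. We analyze exact solutions. Feasible solutions of sufficiently high inverse-polynomial accuracy add only $O(1)$ to Lemma 1 below, because $D$ is $\mathrm{poly}(n,1/\nu)$-Lipschitz on $\Omega\times\Omega$.

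## 5 Regret Analysis for PoAC

We first study one copy of Base. Let $I_t\in\{0,1\}$ indicate that the copy is played and updated in episode $t$. This indicator may depend on the past, but it is fixed before the trajectory is drawn.

**Assumption 1** (Valid Guess). For some reference and levels $\varepsilon,\zeta$, we have $\kappa\ge\varepsilon+\zeta$, $\Lambda\ge\sqrt T$, and
$$\Pr\Big(\sum_tI_tc_t>\Lambda\Big)\le\frac1T,\qquad\text{where } c_t=\varepsilon\kappa+o_t.$$

**Proposition 1.** There is a universal constant $C_0\ge1$ such that, with $K=C_0H^3N^4\iota^4$, the following holds. Under Assumption 1, for every deterministic policy $\pi$,
$$\mathbb E\sum_tI_t\big(J_t(\pi)-J_t(\pi_t)\big)\le K\Lambda.$$

**Remark 1.** The budget pays for persistent perturbations only through the product $\varepsilon\kappa$. Only the excess $o_t$ is charged linearly. The next theorem needs no assumption.

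**Theorem 1.** For every sequence $M_1,\dots,M_T$, PoAC satisfies
$$\mathrm{Reg}_T\lesssim H^3N^4\iota^8\,\big(\sqrt T+\Gamma\big).$$
In particular, on an $(\varepsilon,\zeta)$-close sequence, $\mathrm{Reg}_T\lesssim H^3N^4\iota^8\big(\sqrt T+\varepsilon(\varepsilon+\zeta)T\big)$.

**Remark 2.** Since $\Gamma\le C^P$, the dependence on $T$ and on the sequence is never worse than that of T. Jin et al. (2023), up to logarithms. Our polynomial in $H$ and $N$ is larger than theirs, and we have not optimized it.

For the lower bound, fix rational $a,b\ge0$ and put $\varepsilon=T^{-a}$, $\zeta=T^{-b}$. We also allow $b=\infty$, meaning $\zeta=0$.

**Theorem 2.** Suppose that, for some $c>0$, a learner running in time $\mathrm{poly}(N,T)$ has regret at most $\mathrm{poly}(N)\,\varepsilon(\varepsilon+\zeta)T^{1-c}$ on all $(\varepsilon,\zeta)$-close sequences. Then $\mathrm{NP}=\mathrm{RP}$. This holds even if the learner knows the reference, sees $M_t$ after each episode, and plays history-dependent policies.

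A fixed two-armed bandit already forces regret $\Omega(\sqrt T)$ (Auer et al. 2002). The two theorems therefore give the following answer to our question.

**Corollary 1.** Assume $\mathrm{NP}\neq\mathrm{RP}$. Consider the exponents $\gamma$ for which some polynomial-time learner has regret $\mathrm{poly}(N)\,T^\gamma$ on all $(T^{-a},T^{-b})$-close sequences. Their infimum is
$$\max\big\{\tfrac12,\ 1-a-\min\{a,b\}\big\}.$$

**Remark 3.** The previous exponent was $\max\{1/2,1-a\}$. It is optimal for fully adversarial rewards ($b=0$), and it is suboptimal whenever $0<a<1/2$ and $b>0$.

**Remark 4.** Suppose that consecutive environments differ by at most $\mu\le1$ in both transitions and rewards. A block of $\ell$ episodes then has $\Gamma\le2\mu^2\ell^3$. Restarting PoAC on blocks of length of order $\min\{T,\mu^{-4/5}\}$ gives $\mathrm{Reg}_T=\tilde O(\sqrt T+\mu^{2/5}T)$. Restarting with the first-order bound gives $\mu^{1/3}T$ as the second term.

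### 5.1 Proof Sketch of PoAC

Let $g_t=r_t+P_tV-V$ be the expected TD error of the pooled critic in environment $t$. By (2),
$$J_t(\pi)=V(s_1)+\underbrace{\langle d^\pi_{\hat P},\,g_t\rangle}_{\text{linear term}}+\underbrace{\langle d^\pi_{P_t}-d^\pi_{\hat P},\,g_t\rangle}_{\text{product term}}.$$

**Linear term.** Within an epoch, this is an online linear problem over a fixed polytope. It contains the first-order effect of the adversary, and the actor learns it.

**Product term.** Up to estimation error and size factors, the two occupancies differ by $\varepsilon$. On admissible pairs, $g_t$ has size $\kappa$. The product therefore has size $\varepsilon\kappa$. The comparator need not be admissible, so Lemma 3 replaces it by one admissible policy that serves for all nearby environments at once.

**Importance weights.** The bias of $y_t/q_t$ is a similar product divided by $q_t$. The negative term in Lemma 1 cancels its total.

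## 6 Conclusion

We have shown that small adversarial changes in the transitions cost an efficient learner only $\varepsilon(\varepsilon+\zeta)$ per episode. The resulting exponent of $T$ is optimal unless $\mathrm{NP}=\mathrm{RP}$. Our upper bound concerns expected regret against an oblivious adversary. We have not determined the optimal dependence on $H$ and $N$. We also leave open whether $\Gamma$ can be replaced by $\sum_t(\varepsilon_t^2+\zeta_t^2)$ when perturbations occur at many different scales.

## Supplementary Materials

### A Key Lemmas

**Lemma 1** (Actor Regret). If $\eta\|y_t\|_\infty\le1/4$ for all $t$, then for every $u\in\Omega$ and every $\tau$, the procedure $\mathrm{LB}(\Omega,\eta)$ satisfies
$$\sum_{t\le\tau}\Big\langle u-q_t,\frac{y_t}{q_t}\Big\rangle\le\frac{2n\ln(e/\nu)}{\eta}+2\eta\sum_{t\le\tau}\|y_t\|_2^2-\frac{\langle u,\rho_\tau\rangle}{4\eta}.$$

*Proof.* Put $a_{t,i}=q_{t,i}(\rho_{t,i}-\rho_{t-1,i})=1-\rho_{t-1,i}/\rho_{t,i}\in[0,1]$. For $t\ge2$ we have $a_{t,i}\le\ln(\rho_{t,i}/\rho_{t-1,i})$, so $\sum_ta_{t,i}\le\ln(e/\nu)$. Also, $q_{t,i}z_{t,i}=\eta y_{t,i}+a_{t,i}/4$ has absolute value at most $1/2$.

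The optimality condition for $q_{t+1}$ gives
$$\langle u-q_{t+1},z_t\rangle\le D(u,q_t)-D(u,q_{t+1})-D(q_{t+1},q_t).$$
For $|v|\le1/2$ and $w>0$,
$$(w-1)v-(w-1-\ln w)\le-v-\ln(1-v)\le v^2.$$
Apply this with $w=q_{t+1,i}/q_{t,i}$ and $v=q_{t,i}z_{t,i}$, and add the result to the previous inequality. We obtain
$$\langle u-q_t,z_t\rangle\le D(u,q_t)-D(u,q_{t+1})+2\eta^2\|y_t\|_2^2+\tfrac18\sum_ia_{t,i}.$$
Since $q_1$ minimizes $\psi$, we have $D(u,q_1)\le\psi(u)-\psi(q_1)\le n\ln(1/\nu)$. Finally,
$$\sum_{t\le\tau}\langle u-q_t,z_t\rangle=\eta\sum_{t\le\tau}\Big\langle u-q_t,\frac{y_t}{q_t}\Big\rangle+\tfrac14\langle u,\rho_\tau\rangle-\tfrac14\sum_{t\le\tau}\sum_ia_{t,i}.$$
Summing and rearranging proves the claim. ∎

Now fix one copy of Base. Write $d_t=d^{\pi_t}_{P_t}$, and let $\beta_t$ be the function $\beta$ in use in episode $t$. Call an episode with $I_t=1$ *regular* if it, and every earlier such episode, satisfies
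$$\|\hat P(x)-P_t(x)\|_1\le2\varepsilon+o_t+\beta_t(x),\qquad|\hat r(x)-r_t(x)|\le2\zeta+o_t+\beta_t(x)\quad\text{for all }x,\tag{4}$$
$$\sum_{t'\le t}I_{t'}c_{t'}\le\Lambda,\qquad\sum_{t'\le t}I_{t'}\langle d_{t'},\beta_{t'}\rangle\le16N^2\iota^2\Lambda.\tag{5}$$
Whether an episode is regular is determined before its trajectory is drawn.

**Lemma 2** (Pooled Environment). Under Assumption 1, with probability at least $1-2/T$, every episode with $I_t=1$ is regular.

*Proof.* Except with probability $1/T$, we have $\sum_tI_tc_t\le\Lambda$. This is the first part of (5).

Fix an epoch and a pair $x$ with $n=n(x)\ge1$. Let $(\bar P(x),\bar r(x))$ be the average of $(P_{t'}(x),r_{t'}(x))$ over the $n$ earlier visits to $x$. This is the sample version of the visitation-weighted environment in Lemma 1 of Zhu and Gong (2024). However the visits are distributed, convexity gives
$$\|\bar P(x)-P(x)\|_1\le\varepsilon+\Lambda/n,\qquad|\bar r(x)-r(x)|\le\zeta+\Lambda/n.$$

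As the counts grow, $n(x,s')-n(x)\bar P(s'|x)$ and $n(x)(\hat r(x)-\bar r(x))$ are martingales with increments in $[-1,1]$. There are at most $2N^2$ of them. By the maximal Azuma inequality, they all stay within $2\sqrt{T\iota}\le2\iota\Lambda$, except with probability $1/(4T^2)$. The add-one smoothing changes the empirical kernel by at most $2N/n$ in $\ell_1$. Since $2N\iota\Lambda+2N+\Lambda\le5N\iota\Lambda$, we get
$$\|\hat P(x)-P(x)\|_1\le\varepsilon+\beta(x),\qquad|\hat r(x)-r(x)|\le\zeta+\beta(x).$$
These bounds are trivial when $\beta(x)=2$, which includes the case $n=0$. The triangle inequality now gives (4).

For $j\ge2$, the $j$-th visit to $x$ occurs in an epoch that started with $n(x)\ge j/2$. The sum of $\beta_t$ over all visited pairs is therefore at most
$$N(2+10N\iota\Lambda\ln T)\le12N^2\iota^2\Lambda.$$
The second sum in (5) differs from the corresponding sum over visited pairs by a martingale with increments in $[-2H,2H]$. Except with probability $e^{-2\iota}$, this martingale stays below $4H\sqrt{T\iota}\le4N^2\iota^2\Lambda$. The three failure probabilities add up to at most $2/T$. ∎

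**Lemma 3** (Admissible Comparator). Fix an epoch and a deterministic policy $\pi$. There is an admissible policy $\pi'$, depending only on $\pi,\hat P,\Delta$ and $k$, with the following property. Whenever $\max_x\|\tilde P(x)-\hat P(x)\|_1\le2\varepsilon$ and $\|f+\Delta\|_\infty\le k$,
$$\langle d^\pi_{\tilde P},f\rangle\le\langle d^{\pi'}_{\hat P},f\rangle+6H^3k\varepsilon.$$

*Proof.* Let $\theta=2Hk$. We construct $\pi'$ backwards, together with its value function $W$ in $(\hat P,\Delta)$. We maintain $0\le W\le(H-h+1)\theta$ on $S_h$. At $s\in S_h$, let $x=(s,\pi(s))$.

- If $\Delta(x)+\hat PW(x)\le(H-h+1)\theta$, keep $\pi'(s)=\pi(s)$. This action is admissible, because $\Delta(x)\le H\theta=2H^2k$.
- Otherwise, let $\pi'(s)$ be an action with zero gap. Then $W(s)\le(H-h)\theta$.

Let $U$ be the value function of $\pi'$ in $(\hat P,f)$. On $S_h$ we have $|U+W|\le(H-h+1)k$, so $\|U\|_\infty\le3H^2k$.

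At a state where the action was kept, $f(x)+\hat PU(x)-U(s)=0$. At a state where it was changed,
$$f(x)+\hat PU(x)-U(s)\le-\Delta(x)-\hat PW(x)+W(s)+2Hk\le-\theta+2Hk=0.$$
Hence (2) gives
$$\langle d^\pi_{\tilde P},f\rangle=U(s_1)+\langle d^\pi_{\tilde P},f+\hat PU-U\rangle+\langle d^\pi_{\tilde P},(\tilde P-\hat P)U\rangle\le U(s_1)+H\cdot2\varepsilon\cdot3H^2k.$$
Since $U(s_1)=\langle d^{\pi'}_{\hat P},f\rangle$, the claim follows. ∎

### B Proof of Proposition 1

**A surrogate environment.** Fix a regular episode $t$ and write $\beta=\beta_t$. By (4), we can choose $\tilde P(x)$ on the segment from $\hat P(x)$ to $P_t(x)$, and $\tilde r(x)$ between $\hat r(x)$ and $r_t(x)$, so that for every $x$
$$\|\tilde P-\hat P\|_1\le2\varepsilon,\qquad|\tilde r-\hat r|\le2\zeta,\qquad\|\tilde P-P_t\|_1\le\beta+o_t,\qquad|\tilde r-r_t|\le\beta+o_t.$$
Define
$$f_t=\tilde r+H\beta+\tilde PV-V,\qquad g_t=r_t+P_tV-V.$$
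Then $|f_t+\Delta|\le2\zeta+2\varepsilon G\le k$. Both $V$ and $\tilde r+H\beta+\tilde PV$ lie in $[0,H(1+2H)]\subset[0,G]$. Therefore
$$|f_t|\le\min\{G,3H^2k\}\ \text{ on }X^\circ,\qquad|g_t-f_t|\le2G(\beta+o_t).\tag{6}$$

**The comparator.** Let $\tilde J$ denote value in $(\tilde P,\tilde r+H\beta)$. Let $W$ be the value function of $\pi$ in $M_t$, which lies in $[0,H-1]$ after the first layer. By (2),
$$\tilde J(\pi)-J_t(\pi)=\langle d^\pi_{\tilde P},\ \tilde r-r_t+H\beta+(\tilde P-P_t)W\rangle\ge-H^2o_t.$$
Applying (2) with $V$ gives $\tilde J(\pi)=V(s_1)+\langle d^\pi_{\tilde P},f_t\rangle$.

Let $\pi'$ be the policy from Lemma 3, and put $u=(1-1/T)d^{\pi'}_{\hat P}+q^\circ/T\in\Omega$. This vector is fixed at the start of the epoch. Replacing $d^{\pi'}_{\hat P}$ by $u$ costs at most $2HG/T$. Since $6H^3k\varepsilon=36H^5\varepsilon\kappa$, we obtain
$$J_t(\pi)\le V(s_1)+\langle u,f_t\rangle+36H^5c_t+6H^3/T.\tag{7}$$

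**The bias.** Let $\mathbb E_t$ denote expectation over the trajectory of episode $t$, given everything before it. Then $\mathbb E_ty_t(x)=d_t(x)g_t(x)$, and by (2),
$$J_t(\pi_t)=V(s_1)+\mathbb E_t\langle q_t,y_t/q_t\rangle.\tag{8}$$
For $x\in X^\circ$, define
$$e_t(x)=d_t(x)g_t(x)-q_t(x)f_t(x)=d_t(x)(g_t-f_t)(x)+(d_t-q_t)(x)f_t(x).$$
By (3) and (4), $|d_t(x)-q_t(x)|\le2H\varepsilon+Ho_t+\langle d_t,\beta\rangle$. In (6), use the bound $3H^2k$ against the term $2H\varepsilon$, and the bound $G$ against the other two terms. This gives
$$|e_t(x)|\le3G\langle d_t,\beta\rangle+3GHo_t+6H^3k\varepsilon\le9H^2\langle d_t,\beta\rangle+36H^5c_t.$$
By (5) and $H\le N$, the sum over the regular episodes of any epoch satisfies
$$\sum_t|e_t(x)|\le144H^2N^2\iota^2\Lambda+36H^5\Lambda\le B=\frac1{4\eta}.\tag{9}$$

**Summation.** Substitute $f_t=(\mathbb E_ty_t-e_t)/q_t$ into (7) and subtract (8):
$$J_t(\pi)-J_t(\pi_t)\le\mathbb E_t\Big[\Big\langle u-q_t,\frac{y_t}{q_t}\Big\rangle+\Big\langle u,\frac{|e_t|}{q_t}\Big\rangle\Big]+36H^5c_t+\frac{6H^3}T.\tag{10}$$
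Regularity is determined before the trajectory is drawn. After summing (10) over regular episodes and taking expectations, we may therefore drop $\mathbb E_t$.

The regular episodes of an epoch form a prefix of that epoch. Let $\rho$ be the vector held by LB at the end of this prefix. By (9), the second terms in the bracket sum to at most $\langle u,\rho\rangle/(4\eta)$. Lemma 1 applies because $\|y_t\|_\infty\le G\le B$, and its negative term cancels this sum. So on every sample path, the brackets of one epoch sum to at most
$$16N\iota B+2\eta\sum_t\|y_t\|_2^2.$$

There are at most $1+N(1+\log_2T)\lesssim N\iota$ epochs, and $\|y_t\|_2^2\le HG^2$. By Lemma 2, the episodes that are not regular contribute at most $HT\cdot2/T$ in expectation. The total is thus at most a universal constant times
$$N^2\iota^2B+\frac{H^5T}{B}+H^5\Lambda+H^3\lesssim H^3N^4\iota^4\Lambda,$$
where we used $T\le\Lambda^2$ and $H\le N$. ∎

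### C Proof of Theorem 1

Take a minimizer in (1), which exists by compactness. Let $\kappa$ be the smallest grid value with $\kappa\ge\varepsilon+\zeta$. Then $\kappa\le2(\varepsilon+\zeta)+2/T$, so $\sum_tc_t\le2\Gamma+4$. Also $0\le c_t\le11$. Choose a grid value $R\in[2\Gamma+4,4\Gamma+8]$ and let $i^*=(\kappa,R)$. Let $\pi$ be a deterministic best policy in hindsight, and let $\pi_{t,i}$ be the current policy of copy $(i,j_t(i))$.

**Regret of the valid guess.** Call copy $(i^*,j)$ *active* in episode $t$ if $j_t(i^*)=j$. Given the history before $i_t$ is drawn, its update indicator $I_{t,j}$ has mean $2^{-j}$ if it is active, and is zero otherwise.

Condition on the history at the moment when the copy first becomes active. By the Azuma–Hoeffding inequality,
$$\Pr\Big(\sum_tI_{t,j}c_t>2^{-j}R+8\sqrt{T\iota}\Big)\le e^{-128\iota/121}\le\frac1T.$$
So Assumption 1, and hence Proposition 1, holds under this conditional law.

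Put $\rho^*=\max_t1/p_t(i^*)$. Every level that is ever active has $2^j\le2\rho^*$, so the values $2^j$ of these levels sum to at most $4\rho^*$. There are $O(\iota)$ levels. Therefore
$$\begin{aligned}\mathbb E\sum_t\big(J_t(\pi)-J_t(\pi_{t,i^*})\big)&=\sum_j2^j\,\mathbb E\sum_tI_{t,j}\big(J_t(\pi)-J_t(\pi_{t,i^*})\big)\\&\le\sum_j\Pr(j\text{ is ever active})\,K\big(R+8\cdot2^j\sqrt{T\iota}\big)\\&\le O(KR\iota)+32K\sqrt{T\iota}\;\mathbb E\rho^*.\end{aligned}\tag{11}$$

**Regret of the outer level.** Here $y_t(i)/p_t(i)$ has conditional mean $J_t(\pi_{t,i})$. Moreover, $\|y_t\|_2\le H$ and $\eta_0H\le1/4$. Apply Lemma 1 to the vector $u$ that mixes the point mass at $i^*$, with weight $1-1/T\ge1/2$, and the uniform distribution. This gives
$$\mathbb E\sum_t\big(J_t(\pi_{t,i^*})-J_t(\pi_t)\big)\le H+\frac{2m\ln(emT)}{\eta_0}+2\eta_0H^2T-\frac{\mathbb E\rho^*}{8\eta_0}.\tag{12}$$
Since $1/(8\eta_0)=32K\sqrt{T\iota}$, the terms containing $\rho^*$ cancel when (11) and (12) are added. Using $m\ln(emT)\lesssim\iota^3$, we conclude that
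$$\mathrm{Reg}_T\lesssim K\iota(\Gamma+1)+K\iota^{7/2}\sqrt T\lesssim H^3N^4\iota^8(\sqrt T+\Gamma).\qquad∎$$

### D Proof of Theorem 2

We reduce from MAX-CUT. Encoding one constraint in each environment is a standard device (see Even-Dar, Kakade, and Mansour 2004). Here we need an encoding that uses only small perturbations.

**Construction.** Take a graph with vertices $1,\dots,n$ and a nonempty edge set $E$. Let $H=n+1$, and let the actions be $\pm1$. The first layer has one *live* state. Each of the layers $2,\dots,H$ has a live state and an *exit* state. In the reference environment, live leads to live and exit leads to exit. The exit state of layer $H$ pays $1$, and all other rewards are zero.

For an edge $\{i,j\}$ with $i<j$ and a sign $\sigma$, define $M_{ij\sigma}$ by two changes:

- At the live states of layers $i$ and $j$, action $\sigma$ leads to exit with probability $\alpha=\varepsilon/2$.
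- At the live state of layer $j$, action $\sigma$ pays $\zeta$.

Every sequence of these environments is $(\varepsilon,\zeta)$-close.

**The mixture value.** Fix the learner's history and randomness before an episode. Let $\xi\in\{\pm1\}^n$ be the actions it would take if it stayed live and saw only zero rewards. In $M_{ij\sigma}$, it follows $\xi$ through layer $j$ unless it exits, and its later actions do not matter. Its value is therefore
$$\alpha\mathbf 1\{\xi_i=\sigma\}+\big(1-\alpha\mathbf 1\{\xi_i=\sigma\}\big)(\alpha+\zeta)\mathbf 1\{\xi_j=\sigma\}.$$
Averaging over a uniform sign and a uniform edge gives
$$\alpha+\frac\zeta2-\lambda+\lambda\,\frac{\mathrm{cut}(\xi)}{|E|},\qquad\text{where }\lambda=\frac{\alpha(\alpha+\zeta)}2\ge\frac{\varepsilon(\varepsilon+\zeta)}8.$$

**Reduction.** Draw the $T$ environments independently from this mixture and simulate the learner. Its string $\xi_t$ can be computed by simulation and is independent of $M_t$. A maximum cut defines a Markov policy, and any string that is not a maximum cut loses at least $\lambda/|E|$ against it. The regret, averaged over the sequence, is thus at least
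$$\frac{\lambda}{|E|}\sum_{t=1}^T\Pr(\xi_t\text{ is not a maximum cut}).$$

By the assumed regret bound, for a uniformly random $t$ the string $\xi_t$ fails to be a maximum cut with probability at most $8|E|\,\mathrm{poly}(N)\,T^{-c}$. Since $N=O(n)$, this is at most $1/2$ for some $T$ polynomial in $n$. We may take $T$ to be a power of two for which $\varepsilon$ and $\zeta$ are dyadic, so the simulation is exact.

We have found a maximum cut with probability at least $1/2$ in polynomial time. Accepting exactly when this cut reaches the given threshold places MAX-CUT in RP. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
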